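# Semiregularity of Composite Multifunctions at the Critical Product of Moduli

Claude

*Autonomous unpublished manuscript*

**Abstract:** A composite multifunction $H(x)=T(T_1(x),T_2(x))$ is known to be semiregular when the product $q$ of the regularity and Lipschitz moduli of its components is less than one. We study how far this restriction can be relaxed under an additional pointwise gain condition, which in the single-valued finite-dimensional model case removes it entirely. For a finite-dimensional domain and proper intermediate spaces, we characterize the norms for which $q=1$ is allowed. In the plane they are the norms that are not strictly convex. For every norm failing the criterion, we construct a composite that is tangent to the identity to infinite order and whose range contains no neighborhood of the origin. In any Banach space, the pointwise condition gives an exponentially small defect at $q=1$. For $q<1$, it enlarges the neighborhood of semiregularity from order $1-q$ to order $1/\log\frac1{1-q}$. These orders are optimal in $L^p[0,1]$ for $1\le p<\infty$, $p\ne2$, and for generic norms in each finite dimension at least three.

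**Key words:** *generalized equation, composite multifunction, semiregularity, lower bound, pursuit game, hyperplane projection*

**Mathematics Subject Classification:** *49J53, 47H04, 46B20, 49N75*

## 1 Introduction

Consider the generalized equation
$$z\in H(x):=T(T_1(x),T_2(x)),\tag{1.1}$$
where $T_1,T_2,T$ are set-valued mappings and $\bar x$ solves (1.1) for $z=\bar z$. Semiregularity asks that every $z$ near $\bar z$ admit a solution within distance $O(\|z-\bar z\|)$ of $\bar x$.

The regularity of such composites was investigated by Durea, Strugariu [8] and by Durea, Huynh, Nguyen, Strugariu [7]. Suppose that $T_1$ is metrically regular with modulus $m$ and $T_2$ is Lipschitz-like with modulus $l$. Suppose also that $T$ is metrically regular in its first variable with modulus $\lambda$ and Lipschitz-like in its second with modulus $\gamma$. For closed mappings on complete spaces, Tron and Han [17, Theorem 3.6, Corollary 3.7] proved that $H$ is semiregular if
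$$q:=\lambda m\gamma l<1.\tag{1.2}$$
The case of sums is treated by Cibulka, Fabian, Kruger [5]. The standard iteration behind such results, as in Dontchev, Hager [6], covers a neighborhood of $\bar z$ of radius proportional to $1-q$.

The example $H(x)=x-qx$ shows that nothing better holds without a further hypothesis. Since semiregularity is a property at one point, it is natural to require a gain below one only at that point. Indeed, if $g:\mathbb R^n\to\mathbb R^n$ is continuous and $\|g(x)\|\le b\|x\|$ with $b<1$, then $I-g$ is semiregular by Brouwer's theorem, whatever the Lipschitz modulus of $g$. See [5, Theorem 3.4], and Roubal [15] for a set-valued perturbation result under acyclicity assumptions. The counterexamples in [8, 14] concern the Aubin property and metric regularity, and do not decide what happens to semiregularity of (1.1).

Our goal is to find what the corresponding pointwise condition, (2.1) below, gives for (1.1). Under this condition we prove the following.

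1. If $X$ is finite-dimensional and the intermediate spaces are proper, then (1.2) can be relaxed to $q\le1$ **if and only if** $X$ has a basis $e_1,\dots,e_n$ such that
$$\Big\|\sum_{i\le n}a_ie_i\Big\|\le1\ \Longrightarrow\ \Big\|\sum_{i<k}a_ie_i+e_k\Big\|\le1\qquad(k=1,\dots,n).\tag{1.3}$$
For $n\ge2$, no norm allows a threshold above one (Theorem 4.5, Corollary 4.6).
2. In every Banach space, (1.1) is solvable at $q=1$ up to a defect $O(e^{-c/\|z-\bar z\|})$. As $q\uparrow1$, it is exactly solvable on a ball of radius of order $1/\log\frac1{1-q}$ (Corollary 3.4).
3. Both orders are attained in $L^1$-spaces of dimension at least three, in $L^p[0,1]$ for $1<p<\infty$, $p\neq2$, and in generic spaces of each finite dimension at least three. In infinite-dimensional $L^1$-spaces, the underlying estimate of Theorem 3.3(a) is attained up to an absolute factor (Theorem 4.8).

The proofs use Rado's game of the lion and the man [12]. Our first pursuit strategy is the classical radial one, in a discrete form close to Sgall's [16]. Alonso, Goldstein, Reingold [1] obtained a logarithmic capture time in the Euclidean disc. The strategy is also a Halpern iteration [10], but we must bound the length of its path rather than the number of its steps, for which see [4]. Our second strategy extends the coordinatewise pursuit of Bollobás, Leader, Walters [2, Theorems 8 and 9]. Evasion by successive straight runs is Besicovitch's idea [12].

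Section 2 fixes the notation. Section 3 proves the positive results, and Section 4 contains the counterexamples and lower bounds.

## 2 Preliminaries

Throughout, $X$ is a real Banach space with closed unit ball $\overline B_X$, the spaces $Y_1,Y_2$ are complete metric spaces, and $Z$ is a normed space. Open and closed balls are written $B(c,R)$ and $\overline B(c,R)$. A metric space is *proper* if its closed balls are compact.

The mappings $T_i:X\rightrightarrows Y_i$ and $T:Y_1\times Y_2\rightrightarrows Z$ have closed graphs, with $\bar y_i\in T_i(\bar x)$ and $\bar z\in T(\bar y_1,\bar y_2)$. The set $H(x)$ is the union of the sets $T(y_1,y_2)$ over $y_i\in T_i(x)$.

**Definition 2.1.** $H$ is *semiregular* at $(\bar x,\bar z)$ with modulus $\kappa$ if $d(\bar x,H^{-1}(z))\le\kappa\|z-\bar z\|$ for all $z$ near $\bar z$.

We need the hypotheses of [17] with explicit neighborhoods. Given $m,l,\lambda,\gamma,\rho>0$, put $q=\lambda m\gamma l$ and
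$$U=B(\bar x,\rho),\quad V_1=B(\bar y_1,\rho/m),\quad V_2=B(\bar y_2,l\rho),\quad W=B(\bar z,\rho/(m\lambda)).$$
Thus $U\times V_1\times V_2$ is the ball of radius $\rho$ in the product metric of [17].

**Definition 2.2.** The triple $(T_1,T_2,T)$ is *admissible* with these constants if, for all $x,x'\in U$, $y_1\in V_1$, $y_2,y_2'\in V_2$ and $z\in W$:

(i) $d(x,T_1^{-1}(y_1))\le m\,d(y_1,T_1(x))$;

(ii) $d(y_2,T_2(x'))\le l\|x-x'\|$ whenever $y_2\in T_2(x)$ and $d(y_2,\bar y_2)+l\|x-x'\|<l\rho$;

(iii) $d(y_1,T(\cdot,y_2)^{-1}(z))\le\lambda\,d(z,T(y_1,y_2))$;

(iv) $d(z,T(y_1,y_2'))\le\gamma\,d(y_2,y_2')$ whenever $z\in T(y_1,y_2)$.

The last inequality in (ii) is automatic on the neighborhoods corresponding to $\rho/3$. Hence admissibility for some $\rho$ amounts to hypotheses (i)–(iv) of [17, Corollary 3.7], written in terms of distances.

**Definition 2.3.** Let $z\in W$. A *$z$-state* is a point $(x,y_1,y_2,u)\in U\times V_1\times V_2\times U$ with
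$$y_1\in T_1(u),\qquad y_2\in T_2(x),\qquad z\in T(y_1,y_2).$$
A set $C\subset X$ is *invariant for $z$* if every $z$-state with $x\in C$ has $u\in C$. The *defect* $\Delta(z,C)$ is the infimum of $\|u-x\|$ over the $z$-states with $x\in C$.

A state with $u=x$ gives a solution of (1.1).

**Definition 2.4.** The *pointwise gain condition* holds if there are $a>0$ and $b\in[0,1)$ such that every $z$-state, for every $z\in W$, satisfies
$$\|u-\bar x\|\le a\|z-\bar z\|+b\|x-\bar x\|.\tag{2.1}$$

For $T_1=I$, $T_2=g$ and $T(y_1,y_2)=y_1-y_2$, we have $u=z+g(x)$. With all reference points at the origin, (2.1) then follows from $\|g(x)\|\le b\|x\|$.

**Definition 2.5.** A basis $e_1,\dots,e_n$ of $X$ satisfying (1.3) is a *belt basis*.

Let $\xi_k$ be the coordinate functionals of a belt basis, and put $P_ky=\sum_{i\le k}\xi_i(y)e_i$, with $P_0=0$. Condition (1.3) says that $P_{k-1}(\overline B_X)+e_k\subset\overline B_X$. By symmetry and convexity,
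$$\|P_{k-1}y+te_k\|\le\max\{\|y\|,|t|\}\qquad(y\in X,\ t\in\mathbb R).\tag{2.2}$$
In particular, $\|P_k\|\le1$ and $\|\xi_k\|\ge1$.

## 3 Regularity of Composition Set-Valued Mappings up to the Critical Product

We begin with two lemmas. The first shows that states can follow any path of limited length.

**Lemma 3.1.** *Let the triple be admissible with $q\le1$. Let $z\in W$, $\theta>1$ and $S\ge0$ satisfy $\theta(m\lambda\|z-\bar z\|+S)<\rho$. Let $x_0=\bar x,x_1,\dots$ be a finite or infinite sequence whose steps $h_j=\|x_{j+1}-x_j\|$ have sum at most $S$. Then there are $z$-states $(x_j,y_1^j,y_2^j,u_j)$, each depending only on $x_0,\dots,x_j$, such that*
$$d(y_2^{j+1},y_2^j)\le\theta lh_j,\qquad m\,d(y_1^{j+1},y_1^j)\le\theta qh_j,\qquad\|u_{j+1}-u_j\|\le\theta qh_j.$$

*Proof.* Put $\vartheta=\theta^{1/3}$ and $\zeta=m\lambda\|z-\bar z\|$, and take $y_2^0=\bar y_2$. By (iii), there is $y_1^0$ with $z\in T(y_1^0,\bar y_2)$ and $m\,d(y_1^0,\bar y_1)\le\vartheta\zeta$. By (i), there is $u_0\in T_1^{-1}(y_1^0)$ with $\|u_0-\bar x\|\le\vartheta^2\zeta$.

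Suppose the $j$th state is chosen. If $h_j=0$, keep it. Otherwise choose, in this order:

- by (ii), a point $y_2^{j+1}\in T_2(x_{j+1})$ within $\vartheta lh_j$ of $y_2^j$;
- by (iv) and (iii), a point $y_1^{j+1}$ within $\vartheta^2\lambda\gamma lh_j$ of $y_1^j$ with $z\in T(y_1^{j+1},y_2^{j+1})$;
- by (i), a point $u_{j+1}\in T_1^{-1}(y_1^{j+1})$ within $\vartheta^3qh_j$ of $u_j$.

Inductively, each of $\|x_j-\bar x\|$, $l^{-1}d(y_2^j,\bar y_2)$, $m\,d(y_1^j,\bar y_1)$ and $\|u_j-\bar x\|$ is at most $\theta(\zeta+h_0+\dots+h_{j-1})$. Therefore the side condition in (ii) holds, and each new point lies in its neighborhood before it is used. □

Consider the following game in $\overline B_X$. The pursuer starts at $x_0=0$, and the evader chooses $u_0\in\overline B_X$. In each round the pursuer chooses $x_{j+1}\in\overline B_X$, and the evader answers with $u_{j+1}\in\overline B_X$ satisfying
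$$\|u_{j+1}-u_j\|\le\|x_{j+1}-x_j\|.$$
Let $\delta_X(L)$ be the infimum of those $\delta$ for which the pursuer can force $\|u_j-x_j\|\le\delta$ in finitely many moves of total length at most $L$.

**Lemma 3.2.** (a) *For every $X$ and $L>0$, one has $\delta_X(L)\le e^{-L}$.*

(b) *If $X$ has a belt basis, then $\delta_X(L)=0$ for $L>L_0:=\sum_k\|\xi_k\|$.*

*Proof.* In both parts put $u_{-1}=u_0$.

• For (a), let $h=L/J<1$ with $J$ an integer, and let $s_0=0$. Suppose that $x_j=s_ju_{j-1}$, where $0\le s_j<1$, and that $\|u_j-u_{j-1}\|\le h$. If $\|u_j-x_j\|\le h$, the pursuer stops.

Otherwise the function $s\mapsto\|su_j-x_j\|$ is at most $s_jh<h$ at $s=s_j$ and exceeds $h$ at $s=1$. Choose $s_{j+1}\in(s_j,1)$ where it equals $h$, and put $x_{j+1}=s_{j+1}u_j$. The triangle inequality gives $h\le s_jh+s_{j+1}-s_j$, that is,
$$1-s_{j+1}\le(1-h)(1-s_j).$$
If all $J$ moves are made, then $\|u_J-x_J\|\le h+1-s_J\le h+e^{-L}$. Let $J\to\infty$.

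• For (b), the pursuer plays $n$ phases. Phase $k$ has a parameter $h>0$ and starts at an index $j$ with $x_j=P_{k-1}u_{j-1}$ and $\|u_j-u_{j-1}\|\le h$. At its start, set $t=0$ and fix a sign $\sigma$ with $\sigma\xi_k(u_j)\ge0$.

As long as $\sigma\xi_k(u_j)\ge t+h$, the pursuer increases $t$ by $h$ and moves to
$$x_{j+1}=P_{k-1}u_j+\sigma te_k.$$
This point lies between $P_{k-1}u_j$ and $P_ku_j$, hence in $\overline B_X$. By (2.2), the move has length at most $h$, and so has the answer. Since $t\le\|\xi_k\|$, these moves have total length at most $\|\xi_k\|$.

When the test first fails, we have $t-\|\xi_k\|h\le\sigma\xi_k(u_j)<t+h$. By (2.2), $\|P_ku_j-x_j\|\le\|\xi_k\|h$. The pursuer moves to $P_ku_j$ and starts the next phase with parameter $\|\xi_k\|h$.

If the first parameter is $h_0$, then the total length is at most $L_0+O(h_0)$. Since $P_n=I$, the final distance is $O(h_0)$. Let $h_0\downarrow0$. □

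**Theorem 3.3.** *Suppose that*

(i) *the triple $(T_1,T_2,T)$ is admissible with $q\le1$;*

(ii) *$z\in W$, and $C=\overline B(c,R)$, with $R>0$, is invariant for $z$;*

(iii) *$L:=\big(\rho-m\lambda\|z-\bar z\|-\|c-\bar x\|\big)/R>0$.*

*Then,*

(a) *$\Delta(z,C)\le R\,\delta_X(L')$ for every $L'\in(0,L)$, and in particular $\Delta(z,C)\le Re^{-L}$;*

(b) *if $q<1$ and $L>1+\log\frac1{1-q}$, then $H^{-1}(z)\cap C\neq\emptyset$.*

*Proof.* • For (a), fix $\delta>\delta_X(L')$. Lemma 3.1 applies with $S=\|c-\bar x\|+RL'$ and every $\theta>1$ close enough to one. Make a first step from $\bar x$ to $c$. From then on, regard $(x_j-c)/R$ as the pursuer and $(u_j-c)/(\theta R)$ as the evader. By invariance and Lemma 3.1, the evader's moves are legal. The pursuer therefore reaches a state with $x_j\in C$ and
$$\|u_j-x_j\|\le R(\delta+1-\theta^{-1}).\tag{3.1}$$
Let $\theta\downarrow1$ and $\delta\downarrow\delta_X(L')$. The second estimate follows from Lemma 3.2(a) as $L'\uparrow L$.

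• For (b), choose $L'$ with $\log\frac1{1-q}<L'<L-1$, and $\delta\in(e^{-L'},1-q)$. Take $\theta$ so close to one that $\delta+1-\theta^{-1}\le1-\theta q$ and that Lemma 3.1 applies with $S=\|c-\bar x\|+R(L'+1)$.

After reaching (3.1), continue with $x_{j+1}=u_j\in C$. The steps now contract by the factor $\theta q<1$, so their total length is at most $R$. By Lemma 3.1, the states form a Cauchy sequence. Its limit has $u=x\in C$, and closedness of the three graphs gives $z\in H(x)$. □

**Corollary 3.4.** *Let the triple be admissible with $q\le1$ and satisfy (2.1). For $z\in W\setminus\{\bar z\}$, put $r=\|z-\bar z\|$, $\kappa=a/(1-b)$ and $C_z=\overline B(\bar x,\kappa r)$. Then,*

(a) *$\Delta(z,C_z)\le\kappa r\exp\big(\frac{m\lambda}{\kappa}-\frac{\rho}{\kappa r}\big)$;*

(b) *if $q<1$, then $d(\bar x,H^{-1}(z))\le\kappa r$ whenever*
$$r<\frac{\rho}{m\lambda+\kappa\big(1+\log\frac1{1-q}\big)};$$

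(c) *if $X$ has a belt basis and $Y_1,Y_2$ are proper, then $d(\bar x,H^{-1}(z))\le\kappa r$ whenever $r<\rho/(m\lambda+\kappa L_0)$.*

*Proof.* By (2.1), the ball $C_z$ is invariant for $z$, so (a) and (b) follow from Theorem 3.3. In (c), Theorem 3.3(a) and Lemma 3.2(b) give $\Delta(z,C_z)=0$. By compactness, a minimizing sequence of states has a convergent subsequence. Its limit gives a solution in $C_z$. □

## 4 Counterexamples and Lower Bounds

### 4.1 Composite mappings associated to evasion rules

Our examples have a simple form. Give $X\times\mathbb R$ the maximum norm. A *model* on $X$ is a closed-graph mapping $G:X\rightrightarrows X\times\mathbb R$ with $0\in G(0)$ and
$$d(y,G(x'))\le\|x-x'\|\quad\text{whenever }y\in G(x)\text{ and }\|y\|+\|x-x'\|<1.\tag{4.1}$$
For $q\in(0,1]$, take $T_1=I$, $T_2=G$ and the linear mapping $T(y_1,(g,t))=y_1-qg$. This triple is admissible at the origin with $m=l=\lambda=\rho=1$ and $\gamma=q$. Its composite is
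$$H_q(x)=\{x-qg:(g,t)\in G(x)\}.$$
Every $z$-state has $u=z+qg$. Hence $\Delta(z,C)\ge d(z,H_q(X))$ for every $C$. If $\|g\|\le\|x\|/5$ on the graph of $G$, then (2.1) holds with $a=1$ and $b=1/5$.

The coordinate $t$, which $T$ ignores, will record the time spent by a pursuer.

**Definition 4.1.** Let $L\ge1$ and $0<\eta\le1$. An *$(L,\eta)$-evasion rule* assigns to each $1$-Lipschitz path $x:[0,L]\to X$ with $\|x(0)\|=3$ a $1$-Lipschitz path $u:[0,L]\to\overline B_X$ with $u(0)=0$, such that for every $t$:

(i) $u|_{[0,t]}$ depends only on $x|_{[0,t]}$;

(ii) $\|u(t)-x(t)\|\ge\eta$.

Suppose that $v\in X$ and $f\in X^*$ satisfy $\|v\|=\|f\|=f(v)=1$. If $u$ has velocity $v$ on $[t_0,t]$, then $f(u-x)$ is nondecreasing there. Thus
$$\|u(t)-x(t)\|\ge f(u(t_0)-x(t_0)).\tag{4.2}$$

**Lemma 4.2.** *Let $X=L^1(\mu)$ and $L\ge1$. If $\dim X\ge3$, there is an $(L,e^{-2L})$-evasion rule. If $\dim X=\infty$, there is an $(L,e^{-L})$-evasion rule.*

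*Proof.* Let $3\le n\le\dim X$. Choose disjoint sets $A_1,\dots,A_n$ of finite positive measure, and put $v_i=\mathbf 1_{A_i}/\mu(A_i)$. The cube with vertices $\frac1n\sum\pm v_i$ lies in $\overline B_X$. During $[0,1]$ the evader runs to a vertex, and the distance stays at least one.

At a vertex, with $w=u-x$, he chooses $i$ such that $\int_{A_i}|w|\le\|w\|/n$. He then runs for time $2/n$ along the edge with direction $v=\pm v_i$. Let $f$ equal the sign of $v$ on $A_i$ and the sign of $w$ elsewhere. Then $f(v)=1$ and $f(w)\ge(1-2/n)\|w\|$. By (4.2), the distance up to time $L$ is at least
$$(1-2/n)^{1+n(L-1)/2}.$$
For $n=3$ this exceeds $e^{-2L}$. As $n\to\infty$ it tends to $e^{1-L}>e^{-L}$. □

For other spaces we use the quantity
$$\beta_X(\varepsilon)=\inf_{\substack{w\in X,\ \xi\in X^*\\ \xi(w)=\|w\|=1}}\ \sup_{\|y\|\le1}\|y-\xi(y)w+\varepsilon w\|\qquad(0\le\varepsilon\le1).$$
Note that $\beta_X(0)$ is the infimum of the norms of the projections onto closed hyperplanes.

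**Lemma 4.3.** *Let $X\ne\{0\}$ have an equivalent uniformly smooth norm.*

(a) *If $\beta_X(\varepsilon)>1$ for all $\varepsilon\in(0,1]$, then for every $L\ge1$ there is an $(L,\eta)$-evasion rule for some $\eta>0$.*

(b) *If $\beta_X(0)>1$, then there is $K\ge1$ such that an $(L,e^{-KL})$-evasion rule exists for every $L\ge1$.*

*Proof.* Suppose that $\beta_X(\varepsilon)>1+\sigma$, where $0<\sigma\le1$. We claim that for all unit vectors $w\in X$ and $\xi\in X^*$ there are $v,f$ with
$$\|v\|=\|f\|=f(v)=1,\qquad f(w)\ge\frac{\sigma}{18},\qquad\xi(v)\le\varepsilon-\frac{\sigma}{160}.\tag{4.3}$$
In each case below we define $y'\neq0$, put $v=y'/\|y'\|$, and let $f$ be a norming functional of $v$.

• Case 1: $\xi(w)\le1/8$. Take a unit vector $e$ with $\xi(e)\ge3/4$, and put $y'=w-e/4$. Then $3/4\le\|y'\|\le5/4$ and $\xi(y')\le-1/16$. Hence $\xi(v)\le-1/20$ and $f(w)=\|y'\|+f(e)/4\ge1/2$.

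• Case 2: $\xi(w)>1/8$. Put $\xi_0=\xi/\xi(w)$. There is $y\in\overline B_X$ with $\|y+tw\|>1+\sigma$, where $t=\varepsilon-\xi_0(y)$. Replacing $(y,t)$ by $(-y,-t)$ if necessary, we obtain
$$\sigma<t\le9,\qquad\|y+tw\|>1+\sigma,\qquad\xi_0(y+tw)\le\varepsilon.$$
Put $y'=y+(t-\sigma/2)w$. Then $1+\sigma/2\le\|y'\|\le10$ and $\xi(y')\le\varepsilon-\sigma/16$, which gives the bound on $\xi(v)$. Moreover,
$$(t-\sigma/2)f(w)=\|y'\|-f(y)\ge\sigma/2.$$
This proves (4.3).

Let $N$ be a uniformly smooth norm with $\|\cdot\|\le N\le M\|\cdot\|$. Its derivative satisfies $1\le\|N'(u)\|\le M$ for $u\ne0$. Choose $s\in(0,1/(4M)]$, depending only on $N$, $M$ and $\sigma$, such that
$$N(u+tv)\le N(u)+tN'(u)v+\sigma t/160$$
whenever $N(u)\ge1/4$, $\|v\|=1$ and $0\le t\le s$.

The evader plays rounds of duration $s$. At the start of a round he applies (4.3) with $w=(u-x)/\|u-x\|$. He takes $\xi=N'(u)/\|N'(u)\|$ if $N(u)\ge1/4$, and any fixed unit functional otherwise. He then runs with velocity $v$.

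In a round of the first kind, $N(u)$ increases by at most $M\varepsilon$ times the elapsed time. In a round of the second kind, $N(u)$ stays at most $1/2$. Thus $N(u(t))\le1/2+M\varepsilon t$, and he remains in $\overline B_X$ up to time $L$ provided $2M\varepsilon L\le1$. By (4.2) and (4.3), the distance stays at least $(\sigma/18)^{1+L/s}$.

For (a), take $\varepsilon=1/(2ML)$. For (b), take $\varepsilon=0$, so that $\sigma$ and $s$ do not depend on $L$. □

The next proposition combines evasion rules at infinitely many scales into one mapping.

**Proposition 4.4.** *Let $z_k\in X$ and $R_k>0$, for $k\ge1$, satisfy $\|z_k\|=3^{-k}$ and $R_k\le\|z_k\|/10$. Put $B_k=B(z_k,5R_k)$. Suppose that $X$ has a $(1/R_k,\eta_k)$-evasion rule for every $k$. Then there is a model $G$ such that:*

(a) *if $(g,t)\in G(x)$, then $\|g\|\le R_k$ when $x\in B_k$, and $g=0$ when $x\notin\bigcup_kB_k$; in particular, $\|g\|\le\|x\|/5$;*

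(b) *$d(z_k,H_q(X))\ge R_k\big(\eta_k-(1-q)\big)$ for all $k$ and all $q\in(0,1]$.*

*Proof.* Points of $B_k$ have norms strictly between $\|z_k\|/2$ and $3\|z_k\|/2$. Hence the balls are disjoint, and $\|x\|\ge5R_k$ on $B_k$.

• *One scale.* Given an $(L,\eta)$-rule and a $1$-Lipschitz path $x:[0,L]\to X$ with $\|x(0)\|\ge5$, extend $x$ as a constant after time $L$. The evader repeats three stages:

1. He waits at $0$ until $\|x\|=3$.
2. He follows the rule, started at that moment, until $\|x\|=4$.
3. He returns to $0$ at constant velocity in one unit of time.

During the third stage $\|x\|\ge3$, so the cycle can be repeated. Only finitely many cycles occur in $[0,L]$. The resulting path is $1$-Lipschitz and depends only on the past of $x$. It satisfies
$$\|u-x\|\ge\eta,\qquad\|u\|\le\min\{1,(5-\|x\|)_+\}.\tag{4.4}$$
For the second inequality, note that at time $s$ after the start of a return we have $\|u\|\le1-s$ and $\|x\|\le4+s$.

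• *All scales.* Let $x:[0,1]\to X$ be $1$-Lipschitz with $x(0)=0$. Let $u_k$ be the answer just constructed to the path $s\mapsto(x(R_ks)-z_k)/R_k$ on $[0,1/R_k]$. Put
$$g_k(t)=R_ku_k(t/R_k),\qquad g=\sum_kg_k.$$
Each $g_k$ is $1$-Lipschitz and vanishes unless $x(t)\in B_k$. Between visits to two different balls $B_j$ and $B_k$, there is a time at which $x$ lies in neither, and then $g_j=g_k=0$. Hence $g$ is $1$-Lipschitz.

Let $\Gamma$ be the set of all triples $(x(t),g(t),t)$ obtained from all such paths, and define $\operatorname{gph}G=\overline\Gamma$.

Suppose that $(x,g,t)\in\Gamma$ and $t+\|x-x'\|<1$. Follow a path producing this triple up to time $t$, and then go straight to $x'$ at unit speed. Since $g$ depends only on the past, this gives
$$(x',g',t+\|x-x'\|)\in\Gamma\quad\text{with}\quad\|g'-g\|\le\|x-x'\|.$$
Approximating points of $\overline\Gamma$ by points of $\Gamma$ yields (4.1). So $G$ is a model.

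• *The estimates.* By (4.4), on $\Gamma$ we have
$$\|g\|\le\sum_k\min\{R_k,(5R_k-\|x-z_k\|)_+\}.\tag{4.5}$$
The right side is continuous in $x$. Therefore (4.5) holds on $\overline\Gamma$, which proves (a).

Fix $k$ and $(x,g,t)\in\Gamma$. If $x\in B_j$ with $j\ne k$, then (4.5) gives $x-qg\in\overline{B_j}$, so $\|x-qg-z_k\|\ge5R_k$. Otherwise $g=g_k(t)$, and (4.4) gives
$$\|x-qg-z_k\|\ge R_k\eta_k-(1-q)R_k.$$
Passing to the closure proves (b). □

### 4.2 The norms that allow the critical product

**Theorem 4.5.** *For a finite-dimensional normed space $X$, the following are equivalent:*

(a) *for all proper $Y_1,Y_2$ and every normed $Z$, every admissible triple with $q\le1$ that satisfies (2.1) has a composite which is semiregular at $(\bar x,\bar z)$;*

(b) *$X$ has a belt basis.*

*Moreover, let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $0<\omega(r)\le r/5$ for $r>0$. If (b) fails, there is a model on $X$ such that*
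$$H_1(x)\subset x+\omega(\|x\|)\overline B_X\ \text{ for all }x,\qquad0\notin\operatorname{int}H_1(X).\tag{4.6}$$

The choice $\omega(r)=re^{-1/r}/5$ makes $H_1$ tangent to the identity to infinite order.

*Proof.* Corollary 3.4(c) shows that (b) implies (a). A model with (4.6) violates (a), so it remains to prove the last assertion. We use induction on $\dim X$. There is nothing to prove in dimension at most one, where a belt basis exists. Suppose that $X$ has none.

• Case 1: $\beta_X(\varepsilon)>1$ for all $\varepsilon\in(0,1]$. Take $z_k$ with $\|z_k\|=3^{-k}$, and $R_k=\omega(\|z_k\|/2)$. Lemma 4.3(a) supplies the evasion rules required by Proposition 4.4. The resulting model satisfies the inclusion in (4.6), and $z_k\notin H_1(X)$ for every $k$.

• Case 2: $\beta_X(\varepsilon)\le1$ for some $\varepsilon\in(0,1]$. Minimizing pairs $(w,\xi)$ are bounded, so the infimum is attained. This gives a projection $P$ onto a hyperplane $Y$ and a nonzero $e\in\ker P$ such that
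$$P(\overline B_X)+e\subset\overline B_X.$$
By symmetry and convexity, $\|P\|\le1$. A belt basis of $Y$ followed by $e$ would be a belt basis of $X$. So $Y$ has none, and by induction it carries a model $G^Y$ satisfying (4.6).

Put $G(x)=G^Y(Px)$. Since $\|P\|\le1$, this is a model on $X$ satisfying the inclusion in (4.6). Also $PH_1(x)=H_1^Y(Px)$. Hence every point of $Y$ omitted by $H_1^Y$ is omitted by $H_1$. □

**Corollary 4.6.** (a) *A normed plane has the properties in Theorem 4.5 if and only if it is not strictly convex.*

(b) *For $n\ge2$ and $1\le p\le\infty$, the space $\ell_p^n$ has them if and only if $p=\infty$ or $(p,n)=(1,2)$.*

(c) *If $2\le\dim X<\infty$ and $q_0>1$, then Theorem 4.5(a) is false with $q\le q_0$ in place of $q\le1$.*

*Proof.* A belt basis with at least two vectors satisfies $e_1/\|e_1\|\pm e_2\in\overline B_X$, which excludes strict convexity. Conversely, suppose the unit circle of a plane contains a segment $[e_1-e_2,e_1+e_2]$ with $e_2\ne0$. Its line supports the ball, so $P_1(\overline B_X)=[-e_1,e_1]$, and $e_1,e_2$ is a belt basis. This proves (a).

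The standard basis of $\ell_\infty^n$ is a belt basis, and $\ell_p^n$ is strictly convex for $1<p<\infty$. For $\ell_1^n$ with $n\ge3$, Lemma 4.2 and Proposition 4.4 give a counterexample. Together with (a), this proves (b).

For (c), we may assume $q_0<5$. Choose a strictly convex norm $N$ with $N\le\|\cdot\|\le q_0N$, and a model on $(X,N)$ satisfying (4.6). Restore the original norm on the domain only. The triple is then admissible with $m=q_0$ and $l=\lambda=\gamma=1$. It satisfies (2.1) with $a=q_0$ and $b=q_0/5$, and its range is unchanged. □

**Remark 4.7.** The dependence on the norm does not occur for sums $I+F$ in finite dimensions. Suppose that $F$ is closed and Lipschitz-like with modulus one around $(0,0)$. Suppose also that $F(x)\cap V\subset b\|x\|\overline B_X$ near $0$, where $b<1$ and $V$ is a closed ball about $0$.

For small $z$, the mapping $\Phi(x)=z-(F(x)\cap V)$ is then a compact-valued nonexpansive self-mapping of $\overline B(0,\|z\|/(1-b))$. Nadler's theorem [13] gives a fixed point of $s\Phi$ for each $s\in(0,1)$, and compactness gives one of $\Phi$. So $I+F$ is semiregular for every norm. Our models escape this argument because the outer mapping $T$ discards a coordinate of $T_2$.

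### 4.3 Optimality of the quantitative estimates

**Theorem 4.8.** *Let $X$ be one of the following:*

(i) *a space $L^1(\mu)$ of dimension at least three;*

(ii) *$L^p[0,1]$ with $1<p<\infty$ and $p\ne2$;*

(iii) *a space of finite dimension at least three in which every projection onto a hyperplane has norm greater than one.*

*Let $\|z_k\|=3^{-k}$, $R_k=\|z_k\|/10$ and $C_k=\overline B(z_k,R_k)$. Then there are $K\ge1$ and a single model, satisfying (2.1) with $a=1$ and $b=1/5$ for every $q\in(0,1]$, such that:*

(a) *for every $k$,*
$$d(z_k,H_1(X))\ge\frac{\|z_k\|}{10}\exp\Big(-\frac{10K}{\|z_k\|}\Big);$$

(b) *for every $q<1$ with $\log\frac1{1-q}>30K$, there is $z\notin H_q(X)$ with $\|z\|\le30K/\log\frac1{1-q}$.*

*If $X$ is an infinite-dimensional $L^1$-space, one can take $K=1$. In that case $C_k$ is invariant for $z_k$, and the corresponding number $L_k$ in Theorem 3.3 satisfies:*

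(c) *for $q=1$, $\ e^{-20}R_ke^{-L_k}\le\Delta(z_k,C_k)\le R_ke^{-L_k}$;*

(d) *for $q<1$, $\ H_q^{-1}(z_k)=\emptyset$ whenever $L_k<\log\frac1{1-q}-20$.*

Thus the orders in Corollary 3.4(a) and (b) are optimal in these spaces. Over all Banach spaces, the bound $Re^{-L}$ in Theorem 3.3(a) is optimal up to an absolute factor, and the threshold in Theorem 3.3(b) is optimal up to an additive constant.

*Proof.* We first find $K$ such that $(L,e^{-KL})$-evasion rules exist for all $L\ge1$. In case (i) this is Lemma 4.2, with $K=1$ in infinite dimensions. In the other cases, Lemma 4.3(b) reduces the task to showing $\beta_X(0)>1$. In case (iii) this follows by compactness.

In case (ii) the inequality is known from Franchetti [9], and we include a short argument. Let $Py=y-\xi(y)w$, where $\|w\|=1$ and $\int\xi w=1$. Lyapunov's convexity theorem gives a set $A$ with
$$\int_A|w|^p=\int_A\xi w=\tfrac13.$$
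Put $y=2w$ on $A$ and $y=-w$ elsewhere. Then $P(y+tw)=y$ for all $t$, while
$$\|y+tw\|^p=\psi(t):=\tfrac13|2+t|^p+\tfrac23|1-t|^p.$$
Since $\psi'(0)=p(2^{p-1}-2)/3\ne0$, we get $\|P\|^p\ge\psi(0)/\min\psi>1$, independently of $P$.

Now Proposition 4.4 gives a model with
$$d(z_k,H_q(X))\ge R_k\big(e^{-K/R_k}-(1-q)\big).\tag{4.7}$$
Taking $q=1$ proves (a). The right side of (4.7) is positive when $\|z_k\|>10K/\log\frac1{1-q}$. The largest such $k$ gives (b).

Every $z_k$-state with $x\in C_k$ has $u=z_k+qg$ and $\|g\|\le R_k$. So $C_k$ is invariant, and
$$L_k=(1-2\|z_k\|)/R_k=1/R_k-20>0.$$
With $K=1$, assertions (c) and (d) follow from (4.7) and Theorem 3.3(a). □

**Remark 4.9.** (i) Bosznay and Garay [3] proved that, for each $n\ge3$, the spaces with no norm-one projection of rank between $2$ and $n-1$ form an open dense subset of the Banach–Mazur compactum. See also Kobos [11]. Case (iii) is therefore generic.

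(ii) The exclusion of $p=2$ is necessary. Let $X$ be a Hilbert space, and in the proof of Lemma 3.2(a) put $\nu_j=1/s_j-1$ and $D_j=\|x_{j+1}\|^2-\|x_j\|^2$ for $j\ge1$. The inequality $\|u_j-u_{j-1}\|\le h=\|x_{j+1}-x_j\|$ gives $\langle x_{j+1}-x_j,\nu_{j+1}x_{j+1}-\nu_jx_j\rangle\le0$. Hence
$$h^2\le D_j\,\frac{\nu_j-\nu_{j+1}}{\nu_j+\nu_{j+1}}\le\frac{D_j}{2}\log\frac{\nu_j}{\nu_{j+1}}.$$
For $L>1$ and small $h$, choose $k$ with $\log2\le kh\le1$, so that $\nu_k\le1$. Summing square roots over $k\le j<J$ and using the Cauchy–Schwarz inequality gives $2(L-1)^2\le\log(1/\nu_J)$. Thus $\delta_X(L)\le e^{-2(L-1)^2}$. By Theorem 3.3(a), this rules out Theorem 4.8(a) in Hilbert spaces.

## 5 Conclusions

Under the pointwise gain condition, and with proper intermediate spaces, the threshold one in the theorem of Tron and Han cannot be raised in any finite dimension at least two. Equality is allowed exactly for the norms that have a belt basis. In arbitrary Banach spaces, the same condition gives an exponentially small defect at the threshold and a neighborhood of radius of order $1/\log\frac1{1-q}$ below it. These orders cannot be improved in the spaces of Theorem 4.8, even when $T_1$ is the identity and $T$ is linear.

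We have not determined the size of the defect for every norm. In particular, for $\ell_p^n$ with $n\ge3$, $1<p<\infty$ and $p\ne2$, Corollary 4.6 shows that semiregularity can fail, but the optimal rate is left open.
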